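\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\sF{{\cal F}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\tQ{\tilde{\mathbb{Q}}}
\def\tE{\tilde{\mathbb{E}}}
\def\tZ{\tilde{Z}}
\def\tW{\tilde{W}}
\def\tth{\tilde{\theta}}
\def\done{\begin{flushright}$\square$\end{flushright}}

\begin{document}
\begin{center}
{\LARGE\bf A Simpler Proof of the Pirvu--Haussmann Theorem\\[2mm]
on Robust Utility Maximization}

\vspace{8mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Pirvu and Haussmann found a process which, when added to an investor's wealth,
makes one portfolio optimal at all stopping times up to a fixed date. Their
market is Brownian with bounded, nondegenerate coefficients, and their utility
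is smooth and obeys a power growth bound. In a complete market this correction
is unique, up to gains from trade, among square-integrable corrections with no
jump at time zero. We reprove the theorem in the same setting. Our uniqueness
proof uses one stopping time and one bounded trade, and solves no auxiliary
optimization problem. It also describes the corrections that do jump at zero,
and so shows that the no-jump condition, implicit in the original proof, is
needed.

\section{Introduction}

Since Merton \cite{Mer}, optimal investment has usually been studied for a
horizon fixed in advance. In a complete market the standard method is that of
Karatzas et al.\ \cite{KLS} and Cox and Huang \cite{CH}. One maximizes over
terminal claims, tunes a Lagrange multiplier to the budget, and replicates the
best claim. The resulting portfolio generally changes with the horizon.

Several authors remove this dependence by modifying the criterion. Choulli et
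al.\ \cite{CSL} do so for power utility in a semimartingale market. The
horizon-unbiased utilities of Henderson and Hobson \cite{HH} and the forward
utilities of Musiela and Zariphopoulou \cite{MZ} let preferences evolve in
time. Choulli and Ma \cite{CM} describe the forward utilities of power and
logarithmic type.

Pirvu and Haussmann \cite{PH} keep a general utility fixed and add a correction
process to wealth. Under the assumptions recalled in Section 2, their main
result (Theorem 4.2 there) gives an explicit correction for which one portfolio
is optimal at every stopping time, and asserts its uniqueness in a complete
market. Existence is a short verification, which appears again in \cite{PH2}.
Most of the work goes into uniqueness, and theirs is the only proof of it that
we know. For each stopping time they set up a static problem, invert its budget
function to obtain a multiplier, solve the problem through the Legendre
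transform, and replicate the solution. They then identify the given wealth with
that solution and compare the multipliers of different horizons.

Our contribution is a uniqueness proof without these auxiliary problems. We are
handed an optimal portfolio, so there is no need to construct one. Consider its
marginal utility divided by the state price density. Suppose this ratio can
fall below a level $c$ at one horizon and exceed $c$ at another. We splice the
two horizons into one. A bounded, costless transfer of wealth from the states
below $c$ to the states above $c$ then raises expected utility, which is
impossible. Hence the ratio is constant, and It\^o's formula gives the theorem.

Such transfers are the classical marginal argument in the theory of risk
sharing; see Arrow \cite{Arr} and Borch \cite{Bor}. The idea of splicing
horizons comes from \cite{PH}, where it is applied to two deterministic dates.
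Our existence proof and the It\^o computation are also those of \cite{PH}; we
include them to keep the paper self-contained. Only textbook stochastic
calculus is quoted.

The word ``unique'' in \cite{PH} needs two qualifications. One may always move
gains from trade between the portfolio and the correction, as is noted there.
Also, the correction must not jump at time zero. That condition is used in the
last step of the proof of Lemma 4.3 in \cite{PH} without being stated, and the
assertion is false without it (Remark \ref{jump}). We assume no path regularity
and find all solutions in the complete market. Uniqueness then follows under
exactly the condition used in \cite{PH}.

Section 2 sets up the model and Section 3 states the problem. Section 4 is
devoted to complete markets and Section 5 to incomplete ones. The transfer
argument is in the appendix.

\section{Model Description}

The assumptions are those of \cite{PH}. All processes are defined on a finite
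interval $[0,T]$, and we write $Y^*\triangleq\sup_{0\le t\le T}|Y(t)|$.

\subsection{Financial Market}

Let $\{\sF_t\}$ be the completed filtration of an $n$-dimensional Brownian
motion $W$ on $(\Omega,\sF,\P)$. There are a bond with constant price and
$d\le n$ stocks with positive prices
$$
dS_i(t)=S_i(t)\Big[\alpha_i(t)\,dt+\sum_{j=1}^n\sigma_{ij}(t)\,dW_j(t)\Big],
\qquad i=1,\dots,d.
$$

\noindent\textit{Standing Assumption 2.1.}
The coefficients are progressively measurable, $\alpha$ is bounded, and the
eigenvalues of $\sigma\sigma^\top$ lie between two positive constants.

\medskip
Put $\zeta\triangleq(\sigma\sigma^\top)^{-1}\alpha$ and
$\tth\triangleq\sigma^\top\zeta$. Both are bounded. Define
\begin{equation}\label{Z}
\tZ(t)\triangleq\exp\Big\{-\int_0^t\tth^\top dW
-\frac12\int_0^t\|\tth\|^2\,du\Big\},\qquad
\tW(t)\triangleq W(t)+\int_0^t\tth\,du .
\end{equation}
For real $q$, let $M_q$ be the exponential martingale of $-q\int\tth^\top dW$.
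The ratio $\tZ^q/M_q$ lies between two positive constants, so Doob's inequality
gives
\begin{equation}\label{mom}
\E\sup_{0\le t\le T}\tZ(t)^{2q}\le C\,\E M_q(T)^2\le C'\,\E M_{2q}(T)<\infty .
\end{equation}
Let $d\tQ\triangleq\tZ(T)\,d\P$, with expectation $\tE$. By Girsanov's theorem
$\tW$ is a $\tQ$-Brownian motion, and $dS_i=S_i(\sigma\,d\tW)_i$. Thus $\tQ$
belongs to the set $\mathcal M$ of probability measures $\Q\ll\P$ with density
in $L^2(\P)$ under which $S$ is a local martingale.

\subsection{Portfolio and wealth processes}

A portfolio is a predictable $S$-integrable process $\pi$; progressive
integrands are identified with their predictable versions. Starting from $x$,
it produces the wealth
$$X^{x,\pi}(t)\triangleq x+\int_0^t\pi^\top dS .$$
We need two standard facts.
\begin{description}
\item[(M)] If $(X^{x,\pi})^*\in L^2(\P)$, then $X^{x,\pi}$ is a martingale under
every $\Q\in\mathcal M$.
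\item[(R)] If $d=n$ and $G$ is a bounded $\sF_T$-measurable variable with
$\tE G=0$, then $\tE[G|\sF_t]=X^{0,\phi}(t)$ for some portfolio $\phi$.
\end{description}
For (M), note that $X^{x,\pi}$ is a continuous $\Q$-local martingale and that
$L^2(\P)\subset L^1(\Q)$ by the Cauchy--Schwarz inequality. For (R), recall that
every $\tQ$-martingale starting at zero is a stochastic integral
$\int\psi^\top d\tW$ (\cite{KS}, Lemma 1.6.7), and take
$\phi_i=((\sigma^\top)^{-1}\psi)_i/S_i$.

\subsection{Utility Function}

The utility $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave
and of class $C^3$, with $U'(0+)=\infty$ and $U'(\infty)=0$. Let $I$ be the
inverse of $U'$.

\medskip
\noindent\textit{Standing Assumption 2.2.}
The function $I$ is twice differentiable and, for some $k_1,\kappa>0$,
\begin{equation}\label{growth}
\max\{I(y),\,y|I'(y)|,\,y^2|I''(y)|\}\le k_1y^{-\kappa},\qquad y>0 .
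\end{equation}
Since $U''(I)I'=1$, the function $I$ is of class $C^2$ and $I'<0$.

For $y>0$, the map $w\mapsto U(w)-yw$ increases strictly up to $I(y)$ and
decreases strictly afterwards. Therefore
\begin{equation}\label{key}
U(w')-U(w)\ge y(w'-w)\quad\mbox{whenever $w'$ lies between $w$ and $I(y)$,}
\end{equation}
endpoints included, and the inequality is strict unless $w'=w$.

For $z>0$ define the positive process
$$J_z(t)\triangleq I\big(U'(z)\tZ(t)\big),\qquad J_z(0)=z.$$
Concavity gives $U'(z)\tZ\,(J_z-z)\le U(J_z)-U(z)\le U'(z)(J_z-z)$. Hence, by
\eqref{mom} and \eqref{growth},
\begin{equation}\label{int}
J_z^*\in L^2(\P),\qquad U(J_z)^*\in L^1(\P).
\end{equation}

\section{Objective}

Fix the initial wealth $x>0$. A \textit{correction} is a progressively
measurable process $V$ with $V(0)=0$ and $V^*\in L^2(\P)$. A \textit{horizon}
is a stopping time $\tau$ with $0<\tau\le T$. Since $\sF_0$ is trivial, the only
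other stopping time in $[0,T]$ is $\tau=0$, at which every portfolio yields
$U(x)$.

The admissible set $\mathcal A_V(x,\tau)$ consists of the portfolios $\pi$ for
which
$$
X^{x,\pi}(\tau)+V(\tau)>0,\qquad
\E\big[U(X^{x,\pi}(\tau)+V(\tau))\big]^-<\infty,
$$
and $X^{x,\pi}(\cdot\wedge\tau)$ is a supermartingale under every
$\Q\in\mathcal M$.

\begin{definition}
A correction $V$ and a portfolio $\pi$ form a \emph{robust pair} if, for every
horizon $\tau$, we have $\pi\in\mathcal A_V(x,\tau)$ and
$$
\E U\big(X^{x,\pi}(\tau)+V(\tau)\big)
=\sup_{\pi'\in\mathcal A_V(x,\tau)}\E U\big(X^{x,\pi'}(\tau)+V(\tau)\big).
$$
\end{definition}
The problem is to find the robust pairs.

\section{The complete market solution}

Let $F(y)\triangleq\frac12y^2I''(y)+yI'(y)$. For $z>0$ put
\begin{align}
V_z(t)&\triangleq\int_0^tF\big(U'(z)\tZ(u)\big)\|\tth(u)\|^2\,du,\label{Vz}\\
(\hat\pi_z(t))_i&\triangleq
-U'(z)\tZ(t)\,I'\big(U'(z)\tZ(t)\big)\,\frac{\zeta_i(t)}{S_i(t)},
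\qquad i=1,\dots,d.\label{piz}
\end{align}
When $d=n$ we have $\zeta=(\sigma^\top)^{-1}\tth$, so for $z=x$ these are the
processes of Theorem 4.2 in \cite{PH}.

\begin{theorem}\label{main}
Let $d=n$ and let the standing assumptions hold.
\begin{description}
\item[(i)] $V_x$ is a correction, and the pair $(V_x,\hat\pi_x)$ is robust.
\item[(ii)] A correction $V$ and a portfolio $\pi$ form a robust pair if and
only if there is a constant $z>0$ such that, for every horizon $\tau$,
\begin{equation}\label{all}
V(\tau)=z-x+V_z(\tau)+\int_0^\tau(\hat\pi_z-\pi)^\top dS\qquad\mbox{a.s.}
\end{equation}
\item[(iii)] Let $(V,\pi)$ be robust and suppose that $V$ has no jump at zero,
in the sense that
\begin{equation}\label{nojump}
\lim_{t\downarrow0}\tE V(t)=0 .
\end{equation}
Then $z=x$, so $V$ equals $V_x$ up to an $S$-integral. If $V$ is
right-continuous and of finite variation, then $V$ and $V_x$ are
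indistinguishable, and $\pi=\hat\pi_x$ holds $dt\otimes d\P$-a.e.
\end{description}
\end{theorem}

\noindent We deduce the theorem from a description of the corrected wealth. It
is the counterpart of Lemma 4.3 in \cite{PH}, and its proof is where the two
papers differ.

\begin{lemma}\label{lem}
Let $V$ be a correction and $\pi$ a portfolio. For $(V,\pi)$ to be robust it is
sufficient, and when $d=n$ also necessary, that for some constant $z>0$
\begin{equation}\label{wealth}
X^{x,\pi}(\tau)+V(\tau)=J_z(\tau)\quad\mbox{a.s., for every horizon }\tau .
\end{equation}
\end{lemma}
\noindent The lemma is proved in the Appendix.

\medskip
\noindent{\sc Proof of Theorem \ref{main}:}
The process $Y=U'(z)\tZ$ satisfies $dY=-Y\tth^\top d\tW+Y\|\tth\|^2dt$. By
It\^o's formula,
$$dI(Y)=-YI'(Y)\,\tth^\top d\tW+F(Y)\|\tth\|^2\,dt .$$
Since $\tth^\top d\tW=\sum_i\zeta_i\,dS_i/S_i$, this says that
\begin{equation}\label{ito}
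J_z=X^{z,\hat\pi_z}+V_z .
\end{equation}
Thus \eqref{wealth} and \eqref{all} are the same equation, and (ii) is the
lemma. By \eqref{growth} we have $V_x^*\le C(\tZ^{-\kappa})^*$, so $V_x$ is a
correction by \eqref{mom}. Taking $z=x$ and $\pi=\hat\pi_x$ in (ii) gives (i).

For (iii), \eqref{all} shows that $V(t)\to z-x$ in probability as
$t\downarrow0$. Since $V^*\in L^1(\tQ)$, also $\tE V(t)\to z-x$. So either
\eqref{nojump} or right-continuity forces $z=x$. If $V$ is right-continuous and
of finite variation, then \eqref{all} holds at all times simultaneously. The
continuous $\tQ$-local martingale $\int(\hat\pi_x-\pi)^\top dS=V-V_x$ then has
finite variation, so it vanishes. Its quadratic variation vanishes too, and as
$\sigma$ is invertible, $\pi=\hat\pi_x$ a.e.
\done

\begin{remark}\label{jump}\rm
Condition \eqref{nojump} cannot be dropped. For $U=\log$ every $V_z$ is zero. By
(ii) with $z=x+1$, the correction $V(t)={\bf 1}_{\{t>0\}}$ and the portfolio
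$\hat\pi_{x+1}$ form a robust pair. This $V$ is discontinuous, so it is not an
$S$-integral. The proof in \cite{PH} uses the continuity at zero of
$t\mapsto\tE[I(\lambda\tZ(t))-V(t)]$, which is equivalent to \eqref{nojump}.
\end{remark}

\section{The incomplete market solution}

The existence result for incomplete markets, Theorem 5.1 of \cite{PH}, needs no
further work. (The factor $U'(x)$ in front of \eqref{piz} is missing from the
formula printed there.)

\begin{theorem}
Under the standing assumptions, $(V_x,\hat\pi_x)$ is a robust pair for every
$d\le n$.
\end{theorem}
\noindent{\sc Proof:}
Identity \eqref{ito}, the bound on $V_x^*$ and the sufficiency part of Lemma
\ref{lem} do not use $d=n$.
\done

\begin{remark}\rm
Uniqueness up to $S$-integrals fails whenever $d<n$, even for continuous
corrections. The matrix of the orthogonal projection onto $\ker\sigma$ has a
column $\nu$ that is not a.e.\ zero. Define $Z_\nu$ as in \eqref{Z}, with
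$\tth+\nu$ in place of $\tth$. It is the density process of a measure in
$\mathcal M$ and satisfies \eqref{mom}. The sufficiency proof uses no other
property of $\tZ$. So, with $Y=U'(x)Z_\nu$ and $V=I(Y)-x$, the pair $(V,0)$ is
robust. For $L=\int\nu^\top dW$ we have
$d\langle V,L\rangle=-YI'(Y)\|\nu\|^2dt\not\equiv0$, whereas $V_x$ and all
$S$-integrals have zero covariation with $L$.
\end{remark}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lem}, sufficiency.}
Take any $z>0$, any horizon $\tau$ and any $\pi'\in\mathcal A_V(x,\tau)$. Put
$\xi=X^{x,\pi'}(\tau)+V(\tau)$. Inequality \eqref{key} with $y=U'(z)\tZ(\tau)$
and $w'=I(y)$ gives
\begin{equation}\label{ver}
U(\xi)\le U(J_z(\tau))+U'(z)\tZ(\tau)\big(\xi-J_z(\tau)\big).
\end{equation}
The right side is integrable, by \eqref{int} and because $\xi\in L^1(\tQ)$. In
particular, every admissible portfolio has finite expected utility.

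Now assume \eqref{wealth}. Applying it at rational times and using the
continuity of $X^{x,\pi}$, we get $(X^{x,\pi})^*\le J_z^*+V^*$. By (M) and
\eqref{int}, $\pi$ is admissible and $\tE X^{x,\pi}(\tau)=x$. Hence
$$\tE[\xi-J_z(\tau)]=\tE X^{x,\pi'}(\tau)-x\le0,$$
and \eqref{ver} yields $\E U(\xi)\le\E U(J_z(\tau))$.
\done

\noindent{\bf Proof of Lemma \ref{lem}, necessity.}
Let $d=n$ and let $(V,\pi)$ be robust. Put $H=X^{x,\pi}+V$ and, for each horizon
$\tau$,
$$R(\tau)\triangleq U'(H(\tau))/\tZ(\tau)\in(0,\infty).$$
If all the $R(\tau)$ are a.s.\ equal to one constant $\lambda$, then
\eqref{wealth} holds with $z=I(\lambda)$. Suppose they are not, and choose $c$
strictly between $\inf_\tau\operatorname{ess\,inf}R(\tau)$ and
$\sup_\tau\operatorname{ess\,sup}R(\tau)$. There are then horizons
$\tau_1,\tau_2$, possibly equal, for which both
$$E_1=\{R(\tau_1)<c\}\qquad\mbox{and}\qquad E_2=\{R(\tau_2)>c\}$$
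have positive probability.

\medskip
\noindent\textit{The stopping time.}
Replacing $\tau_i$ by $\tau_i\vee s$ for a small constant $s>0$ keeps both
probabilities positive, so assume $\tau_1,\tau_2\ge s$. According to the value
of $W_1(s)$, split $\Omega$ into finitely many events of $\sF_s$, each of
probability less than $\P(E_2)$. One of them, $A$, has $\P(E_1\cap A)>0$, and
also $\P(E_2\setminus A)>0$. Then
$\tau=\tau_1{\bf 1}_A+\tau_2{\bf 1}_{A^c}$ is a horizon, and
$$D\triangleq I(c\tZ(\tau))-H(\tau)$$
is negative on $E_1\cap A$ and positive on $E_2\setminus A$.

\medskip
\noindent\textit{The trade.}
The numbers $p_\pm=\tE[D^\pm\wedge1]$ therefore lie in $(0,1]$. The
$\sF_\tau$-measurable claim
$$G\triangleq p_-\,(D^+\wedge1)-p_+\,(D^-\wedge1)$$
is bounded, lies between $0$ and $D$, is not a.s.\ zero, and has $\tE G=0$. Thus
$H(\tau)+G$ lies between $H(\tau)$ and $I(c\tZ(\tau))$. In particular it is
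positive, and \eqref{key} gives
$$U(H(\tau)+G)\ge U(H(\tau))+c\tZ(\tau)G,$$
strictly on $\{G\ne0\}$. Since $U(H(\tau))$ is integrable by \eqref{ver}, the
left side has an integrable negative part, and
$$\E U(H(\tau)+G)>\E U(H(\tau))+c\,\tE G=\E U(H(\tau)).$$
By (R), $G=X^{0,\phi}(\tau)$ for a portfolio $\phi$ with $X^{0,\phi}$ bounded. By
(M), $X^{0,\phi}$ is a martingale under every $\Q\in\mathcal M$. So $\pi+\phi$
belongs to $\mathcal A_V(x,\tau)$ and does strictly better than $\pi$, a
contradiction.
\done

\end{document}
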